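\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}

\begin{document}
\title{The Size of a Single Cone in Parametric Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameters for which a hidden Markov model returns a given explanation
form a normal cone of a Newton polytope. Pachter and Sturmfels proposed
computing this one cone when the whole polytope is out of reach. We determine
the worst-case growth exponent of its number of facets, over all models whose
transition and output weights are zero or monomials in $d$ parameters. For
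every $d\ge3$ and $\varepsilon>0$ we construct one such model, with binary
output and a number of hidden states depending only on $d$ and $\varepsilon$,
in which an observation of length at most $n$ has a cone with at least
$n^{d-2-\varepsilon}$ facets, for all large $n$. The exponent $d-2$ is best
possible. For comparison, the entire normal fan has $O(n^{d-2+2/(d+1)})$ maximal
cones. The construction makes the optimal hidden path read the digits of the
parameters and carry out lattice basis reduction with bounded memory.
\end{abstract}

\section{The Robustness of One Explanation}

This paper is about the local version of the parametric inference problem of
Pachter and Sturmfels \cite{PS}. Our conclusions are these:

\textbf{(a) For a suitable fixed hidden Markov model with $d$ parameters, one
explanation of a sequence of length $n$ can have $n^{d-2-\varepsilon}$ neighbors.}

\textbf{(b) This is almost as many as a lattice polytope of that size allows.}

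\textbf{(c) The neighbors cannot in general be found by propagating neighbors alone.}

\vskip .1cm

A \emph{hidden Markov model (HMM) with $d$ parameters} consists of a finite
transition matrix $S=(s_{ij})$ and a finite output matrix $T=(t_{ij})$ whose
entries are zero or monomials in $\theta_1,\ldots,\theta_d$. This is the setting
of \cite{EW}. Rows need not sum to one; we return to this point in Section 5.
An observation $\sigma=\sigma_1\cdots\sigma_n$ defines the polynomial
\[
f_\sigma\;=\;\sum_{z} t_{z_1\sigma_1}s_{z_1z_2}t_{z_2\sigma_2}\cdots
s_{z_{n-1}z_n}t_{z_n\sigma_n},
\]
where $z$ runs over all hidden paths. Put $u_i=-\log\theta_i$. The Viterbi
algorithm minimizes the linear functional $u$ over the Newton polytope
$NP(f_\sigma)$, whose vertices represent the \emph{explanations} of $\sigma$.
A vertex $v$ is optimal exactly on its \emph{normal cone}
\[
\{\,u\in\R^d \;:\; (x-v)\cdot u\ge0 \ \text{ for all } x\in NP(f_\sigma)\,\}.
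\]
The facets of this cone correspond to the neighbors of $v$ in the edge graph.
Their number is the number of linear inequalities in $u$ needed to say when the
explanation is optimal.

For a fixed model, $NP(f_\sigma)$ has $O(n^{d(d-1)/(d+1)})$ vertices
\cite[Theorem 7]{PS2}, by a theorem of Andrews \cite{An}. When this is too many,
Pachter and Sturmfels suggest computing only the cone around the parameters in
use. Proposition 9 of \cite{PS} states that this can be done by a polytope
propagation in dimension $d-1$. No bound on the output is stated there, but a
Newton polytope of dimension $d-1$ has only $O(n^{d-3+2/d})$ vertices, so one
might hope to save a factor of almost $n$. Thesis (a) says that the saving can
be far smaller.

\begin{thm}\label{main}
Let $d\ge3$ and $\varepsilon>0$. There is an HMM with $d$ parameters and binary
output such that, for every sufficiently large $n$, some observation $\sigma$ of
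length at most $n$ has the following property: the normal cone at one vertex of
$NP(f_\sigma)$ has at least $n^{d-2-\varepsilon}$ facets.
\end{thm}

The matrices $S$ and $T$ depend only on $d$ and $\varepsilon$. Thesis (b) refers
to the upper bound $O(n^{d-2})$ in Proposition \ref{upper}. That bound adapts a
known argument, and we include it to show that Theorem \ref{main} has the right
exponent. Thesis (c) is Example \ref{neighbors}, which shows that the procedure
in the proof of \cite[Proposition 9]{PS} can return a cone that is too large.

Earlier lower bounds in this subject count cones. Vinzant \cite{Vi} showed that
two binary sequences can have $\Omega(n^{2/3})$ optimal alignment summaries for
two parameters. The closest work to ours is by Elizalde and Woods \cite{EW},
who designed HMMs with $\Omega(n^{d(d-1)})$ inference functions. Each observation
used in their proof has only two explanations. Single cones were studied, under
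the name \emph{robustness cones}, by Dewey et al.\ \cite{De}. Their
five-dimensional example has $10009$ cones, with $13.2$ facets on average. We
know of no published lower bound for the worst case. The obvious construction, a
pyramid over a model with $d-1$ parameters, cannot give more than
$O(n^{d-3+2/d})$ facets. The superpolynomial bounds for parametric shortest paths
(see \cite{GR}) use large weights and graphs of growing width, and neither is
available in a fixed HMM.

Section 2 translates HMMs into layered graphs and treats theses (b) and (c).
Section 3 supplies lattice bases and a way to compute them with bounded memory.
Theorem \ref{main} is proved in Section 4, and Section 5 discusses its
consequences.

\section{Normal Cones of Hidden Markov Models}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm
and its operator norm. Distances are measured in the maximum norm.

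\begin{defn}
A \emph{trellis} of width $W$ and length $\ell$ is a directed graph with layers
$0,\ldots,\ell$, each having at most $W$ nodes. Every edge goes from one layer to
the next and is labeled by $0$ or by a signed unit vector in $\Z^d$. Layer $0$
is a single source, and the nodes of layer $\ell$ are the \emph{exits}. A
\emph{path} runs from the source to an exit. Its \emph{vector} is the sum of its
labels.
\end{defn}

Every $x\in\Z^d$ is the vector of a chain of at most $d\|x\|$ edges, and chains
can be lengthened by edges labeled $0$. As in \cite{EW}, we let the observation
serve as a program for the model.

\begin{lem}\label{trellis}
For all $d$ and $W$ there are an integer $q$ and an HMM with $d$ parameters and
binary output with the following property. For each trellis of width $W$ and
length $\ell$ there is an observation $\sigma$ of length $q\ell$ such that
$NP(f_\sigma)$ is a translate of the convex hull of the path vectors.
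\end{lem}

\begin{proof}
Number the nodes of each layer from $\{1,\ldots,W\}$. Call the set of labeled
edges between two consecutive layers a \emph{slice}. There are finitely many
possible slices. Give them distinct codewords $110\,b_10\,b_20\cdots b_k0$ of a
common length $q$.

The hidden states are the triples $(A,e,i)$, where $A$ is a slice, $e\in A$ and
$1\le i\le q$. This state emits only the $i$th letter of the codeword of $A$. The
weight is $\theta^{(1,\ldots,1)+\mathrm{label}(e)}$ if $i=1$, and $1$ otherwise.
The transitions $(A,e,i)\to(A,e,i+1)$ have weight $1$. So do the transitions
$(A,e,q)\to(A',e',1)$ in which the head of $e$ has the same number as the tail
of $e'$. All other transitions have weight $0$.

Let $\sigma$ list the codewords of the slices of the trellis. A hidden path of
nonzero weight must start with $i=1$, since $\sigma$ begins with $11$. Such
hidden paths are therefore in bijection with the paths of the trellis, and a path
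with vector $x$ has weight $\theta^{(\ell,\ldots,\ell)+x}$.
\end{proof}

The procedure in the proof of \cite[Proposition 9]{PS} keeps, from each
intermediate polytope, only the optimal vertex and its neighbors. This loses
information even for two parameters.

\begin{ex}\label{neighbors}
Let five chains with vectors $(i,i^2+4)$, $-2\le i\le2$, merge at one node. Let a
sixth chain with vector $(0,0)$ join them at a later node. Take $u=(0,1)$. After
the first merge the procedure keeps $(0,4)$ and $(\pm1,5)$. After the second, it
reports that the origin has neighbors $(\pm1,5)$, and hence the cone
$|u_1|\le5u_2$. The true neighbors are the discarded points $(\pm2,8)$, and the
true cone is $|u_1|\le4u_2$.
\end{ex}

Thus the neighbors of a vertex depend on the silhouette of a competing polytope
as seen from that vertex. The next bound limits the size of a silhouette. The
proof follows the vertex-removal argument of Reisner, Sch\"utt and Werner
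\cite{RSW}. It uses the theorem of Bronshtein and Ivanov \cite{BI}: for $k\ge2$,
a convex body in $[-1,1]^k$ is within Hausdorff distance $O(N^{-2/(k-1)})$ of the
convex hull of $N$ of its points.

\begin{prop}\label{upper}
For fixed $d\ge2$, a pointed cone generated by vectors in $\Z^d\cap[-n,n]^d$ has
$O(n^{d-2})$ extreme rays. Hence, for a fixed HMM with $d$ parameters and
observations of length at most $n$, the normal cone at any vertex has
$O(n^{d-2})$ facets.
\end{prop}

\begin{proof}
The case $d=2$ is clear, so let $d\ge3$. Pick a generator on each extreme ray,
and sort these into $2d$ groups by the position and sign of a coordinate of
largest absolute value. Consider one group, of size $N$, say with $x_1=\|x\|$. If
it does not span $\R^d$, then some coordinate projection to $\R^{d-1}$ is
injective on its span, and we use induction. Otherwise the points $x/x_1$ are the
vertices of a full-dimensional polytope $P\subset[-1,1]^{d-1}$. Any $d$ affinely
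independent vertices span a simplex of volume at least $\nu=n^{-d}/(d-1)!$.

For a vertex $y$, let $\Delta_y$ be $P$ minus the convex hull of the other
vertices. This set contains the interior of such a simplex, so its volume is at
least $\nu$. By Carath\'eodory's theorem, no point lies in more than $d$ of the
sets $\Delta_y$. By the same theorem and \cite{BI}, some $N/2$ or fewer vertices
have a convex hull $Q$ with $\mathrm{vol}(P\setminus Q)=O(N^{-2/(d-2)})$. Each of
the remaining vertices has $\Delta_y\subset P\setminus Q$. Therefore
$N\nu=O(N^{-2/(d-2)})$, which gives $N=O(n^{d-2})$. For the second statement,
apply this to the cone generated by $NP(f_\sigma)-v$.
\end{proof}

\section{Lattice Reduction with Bounded Memory}

From now on $h=d-2\ge1$. We shall test our trellises at the parameters
\[
u(\lambda)=(|\lambda|^2,\lambda,1),\qquad \lambda\in[0,1]^h.
\]
Accordingly, we identify $x=(x_2,x_1,x_0)\in\R\times\R^h\times\R=\R^d$ with the
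polynomial
\[
x(\lambda)=x\cdot u(\lambda)=x_2|\lambda|^2+x_1\cdot\lambda+x_0 .
\]
The \emph{cost} at $\lambda$ of a path with vector $x$ is $x(\lambda)$. The facets
in Theorem \ref{main} will come from integer polynomials that are negative only
on tiny, disjoint balls. To produce them we need to round real polynomials to
integer ones with very small error near a given point.

Let $m$ be a large power of two. A word $v$ of length $s$ over the alphabet
$\{0,\ldots,m-1\}^h$ lists the base-$m$ digits of a point $p\in[0,1)^h$. We
associate with $v$ the cube $p+[0,m^{-s}]^h$ and the linear map $L_v$ on $\R^d$
given by
\[
(L_vx)(\lambda)=m^s\,x(p+m^{-s}\lambda).
\]
In coordinates, $L_vx=(m^{-s}x_2,\;x_1+2x_2p,\;m^sx(p))$. It follows that
\[
L_{vw}=L_wL_v,\qquad \det L_v=1,\qquad \|L_v\|,\ \|L_v^{-1}\|\le c_1m^s,
\]
with $c_1$ depending only on $d$. Moreover, $L_v$ preserves the integral
bilinear form
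\[
\langle x,y\rangle=x_1\cdot y_1-2x_0y_2-2x_2y_0,
\]
which has signature $(d-1,1)$.

We first select many words for which the lattice $L_v\Z^d$ has a short basis.
This is the usual Cantor set construction of bounded orbits in rank one; compare
\cite{Da}.

\begin{lem}\label{good}
For every sufficiently large $m$ there are a constant $B$ and a set of
\emph{good} words, containing the empty word and closed under taking prefixes,
such that:
\begin{enumerate}
\item all letters of good words lie in $\{2,\ldots,m-3\}^h$;
\item each good word has at least $(m/2)^h$ good extensions by one letter;
\item for good $v$, the lattice $L_v\Z^d$ has a basis matrix of norm at most $B$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\rho\in(0,1)$ be small in terms of $m$ and $d$. Call a word good if it
satisfies (1) and, for each prefix $v$ including the word itself, $L_v\Z^d$ has
no nonzero vector of norm less than $\rho$. Property (3) follows from Mahler's
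compactness criterion.

To prove (2), let $v$ be good. Call a letter $w$ \emph{bad} if $\|L_wx\|<\rho$ for
some nonzero $x\in L_v\Z^d$. All these witnesses $x$, for all bad letters, have
norm at most $c_1m\rho$. The form takes integer values on them, so it vanishes on
their span if $\rho$ is small. In signature $(d-1,1)$ this span is at most a
line. If there are bad letters, then one primitive vector $x$ is a witness for
all of them.

If $x_2=0$, then $\langle x,x\rangle=0$ makes $x$ a constant, and
$\|L_wx\|=m\|x\|\ge\rho$. So $x_2\ne0$, and $x(\lambda)=x_2|\lambda-p|^2$ for some
$p\in\R^h$. Suppose two bad letters differ by at least $m/4$ in some coordinate.
Then one of them satisfies $|w/m-p|\ge1/8$, and so $1+|p|\le c\,|w/m-p|$ with $c$
depending only on $d$. For $m>c^2$ we get the contradiction
\[
\|x\|\le|x_2|(1+|p|)^2\le c^2|x(w/m)|<c^2\rho/m<\rho .
\]
Hence there are at most $(m/4)^h$ bad letters. Finally,
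$(m-4)^h-(m/4)^h\ge(m/2)^h$ for $m\ge16$.
\end{proof}

Next we compute short bases, using the recursion of the half-gcd algorithm
\cite{Sc}. A \emph{circuit of fan-in $k$} may use arbitrary Boolean functions of at
most $k$ bits as gates. Recall that sums, products and integer quotients of
$s$-bit integers have circuits of fan-in two and depth $O(\log^2s)$; see
\cite{BCH}.

\begin{lem}\label{reduce}
For all sufficiently large $s_0$ and all $s\ge s_0$, there is a circuit of fan-in
$O(s_0)$ and depth $O(s\log^2s_0/s_0)$ that maps each good word $w$ of length $s$
to a matrix $U\in GL_d(\Z)$ with $\|L_wU\|\le B+1$. The implied constants depend
only on $d$ and $m$.
\end{lem}

\begin{proof}
We solve a more general problem. Suppose that $vw$ is good, that $w$ has length
$s$, and that $A$ is a basis matrix of $L_v\Z^d$ with $\|A\|\le B+1$. The input
consists of $w$ and a matrix $\tilde A$ with entries in $m^{-4s-1}\Z$ such that
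$\|\tilde A-A\|\le m^{-4s}$. The output must be some $U\in GL_d(\Z)$ with
$\|L_wAU\|\le B+1$. The lemma is the case where $v$ is empty and $A=\tilde A=I$.

The matrix $A^{-1}$ is bounded because $\det A=\pm1$. Hence every valid output
satisfies $\|U\|\le c_2m^s$ for a constant $c_2$, and both input and output have
$O(s)$ bits. We assume $m\ge2d$ and $c_1c_2m^{-2s_0}\le1/2$.

If $s_0\le s<2s_0$, output the first $U\in GL_d(\Z)$, in a fixed order, with
$\|U\|\le c_2m^s$ and $\|L_w\tilde AU\|\le B+1/2$. For $\|U\|\le c_2m^s$ we have
$\|L_w(\tilde A-A)U\|\le1/2$. So such a $U$ exists by Lemma \ref{good}(3), and it
is valid. Each output bit is a single gate of fan-in $O(s_0)$.

If $s\ge2s_0$, write $w=w'w''$ with lengths $s'=\lfloor s/2\rfloor$ and
$s''=\lceil s/2\rceil$. Rounding the entries of $\tilde A$ down to
$m^{-4s'-1}\Z$ gives a legal input for $w'$. Let $U'$ be the output, and put
$A'=L_{w'}AU'$. Then
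\[
\|L_{w'}\tilde AU'-A'\|\le c_1c_2m^{2s'-4s}\le\tfrac12m^{-4s''}.
\]
So rounding $L_{w'}\tilde AU'$ down to $m^{-4s''-1}\Z$ gives a legal input for
$w''$ and $A'$. If $U''$ is the output, we return $U'U''$.

The depth satisfies $D(s)\le D(s')+D(s'')+O(\log^2s)$. Summing over the levels
of the recursion gives
\[
D(s)=O\Bigl(\,\sum_{i\ge0}\frac{s}{2^is_0}\log^2(2^is_0)\Bigr)
=O(s\log^2s_0/s_0). \qedhere
\]
\end{proof}

A hidden path cannot store the intermediate values of a circuit, but it can
imitate the following device. A \emph{branching program} has a finite memory with
a fixed initial state. At step $i$ it reads an input bit whose position depends
only on $i$, and updates the memory by a rule that may depend on $i$. Its output
is a function of the final state. The next lemma is the interpolation method of
Cook and Mertz \cite{CM}, which builds on \cite{Ba,BC}. We include the short
proof.

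\begin{lem}\label{cm}
A Boolean function with a circuit of fan-in $k$ and depth $D$ has a branching
program with at most $(6k^2)^D$ steps, whose number of memory states depends only
on $k$.
\end{lem}

\begin{proof}
Take a prime $p$ with $k+2\le p\le2k+2$, and use $k+1$ registers with values in
$\F_p$. For each gate, each register and each sign, we construct a program that
adds the value of the gate, with that sign, to that register. It leaves the other
registers unchanged, whatever they contain. For an input bit this takes one step.

Consider a gate with inputs $b=(b_1,\ldots,b_k)$, and let $g$ be its multilinear
polynomial over $\F_p$. Let $z\in\F_p^k$ be the contents of the other registers.
Since $\deg g<p-1$, we have
\[
\sum_{\omega\in\F_p^*}g(\omega z+b)=-g(b).
\]
For each $\omega$ in turn, multiply the other registers by $\omega$ and add
$b_1,\ldots,b_k$ to them recursively. Add $\mp g(\omega z+b)$ to the target. Then
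subtract the $b_i$ recursively and divide by $\omega$. This takes
$2k(p-1)\le6k^2$ recursive calls. Operations that read no input are absorbed into
neighboring steps. To evaluate the circuit, start with all registers zero.
\end{proof}

\section{Propagating Paraboloids}

We now build a trellis whose minimum cost, on each of many tiny cubes, is a
prescribed integer polynomial close to a paraboloid centered in that cube. The
idea is that $M$ shifted copies of a periodic array of paraboloids add up to an
array that is $M$ times finer. Rounding errors add up as well, and they would
ruin the next refinement. We therefore let the optimal path compute the total
rounding error and cancel it exactly. The work of Section 3 makes this
computation cost only a small power of $M$.

Fix $m$ as above and an integer $J\ge2$. The integer $\tau$ will tend to
infinity, and constants may depend on $d,m,J$ but never on $\tau$. Put
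\[
M=m^\tau/2,\qquad R=\lceil M^{1/J}\rceil,\qquad
\delta_j=(2M)^{-j}/m,\qquad r=16d^2 .
\]
Let $\Omega$ be the union of the cubes of the good words of length $J\tau+1$.
These cubes have side $\delta_J$, and there are at least $(m/2)^{hJ\tau}$ of them.

Let $\lambda\in\Omega$ and $0\le j\le J$. Then $\lambda$ lies in the cube of a
good word $v$ of length $j\tau$. By Lemma \ref{good}(1), it has distance at least
$2\delta_j$ from the boundary of that cube. Hence \emph{$v$ can be read from the
leading digits of any point within distance $\delta_j$ of $\lambda$}. Let $U_j$
be the matrix that Lemma \ref{reduce} assigns to $v$, with $U_0=I$. The constant
$s_0$ will be chosen below. We define a rounding and a norm by
\[
[x]_j=U_j\lfloor U_j^{-1}x\rfloor\in\Z^d,\qquad \|x\|_j=\|U_j^{-1}x\|,
\]
where the floor is taken in each coordinate. The dependence on $v$ is left
implicit. The matrix $L_vU_j$ and its inverse are bounded, so $\|x\|_j$ and
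$\|L_vx\|$ agree up to a constant factor. Consequently there is a constant $c$,
depending only on $d$ and $m$, with
\begin{equation}\label{norms}
|x(\lambda)|\le c\,\delta_j\|x\|_j,\qquad\text{and}\qquad
\|x\|_j\le cM\|x\|_{j+1}\quad\text{for } j<J .
\end{equation}

The real paraboloid of level $j$ with center $\gamma$ is
\[
P_{j,\gamma}(\lambda)=C_j\bigl(|\lambda-\gamma|^2-\beta_j\bigr),
\]
where
\[
C_j=mM^4(RM)^j,\qquad \beta_J=\delta_J^2/100,\qquad
\beta_j=\beta_{j+1}+h(M^2-1)\delta_{j+1}^2/3 .
\]
Note that $C_j\delta_j\ge M^4$. We round $P_{j,\gamma}$ in a way that makes sums
over consecutive centers telescope. For $z\in\R$ and $1\le i\le h$, regard
\[
G_{j,i}(z)=C_j\,\frac{z^3-3z^2\lambda_i-\delta_{j+1}^2z}{6\delta_{j+1}}
\]
as a polynomial in $\lambda$, and hence as a vector in $\R^d$. It satisfies
$G_{j,i}(z+\delta_{j+1})-G_{j,i}(z-\delta_{j+1})=C_j(z^2-2z\lambda_i)$. For
$\gamma$ within $\delta_j$ of $\Omega$, and an \emph{offset} $a\in\Z^d$ with
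$\|a\|\le r$, define the integer vector
\[
X^a_{j,\gamma}=\bigl[C_j(|\lambda|^2-\beta_j)\bigr]_j
+\sum_{i=1}^h\Bigl(\bigl[G_{j,i}(\gamma_i+\delta_{j+1})\bigr]_j
-\bigl[G_{j,i}(\gamma_i-\delta_{j+1})\bigr]_j\Bigr)+U_ja .
\]
Without the rounding and the offset, this expression equals $P_{j,\gamma}$. So,
with $E=c(d+r)$,
\begin{equation}\label{error}
\|X^a_{j,\gamma}-P_{j,\gamma}\|_j\le d+\|a\|,\qquad
|X^a_{j,\gamma}(\lambda)-P_{j,\gamma}(\lambda)|\le E\delta_j .
\end{equation}
The second inequality holds for all $\lambda\in\Omega$ within $\delta_j$ of
$\gamma$. For $j=0$ it holds on all of $\Omega$, since $v$ is empty.

A \emph{grid of level $j$} is a translate, by a vector in $(\delta_J/2)\Z^h$, of
the standard tiling of $\R^h$ by cubes of side $\delta_j$. We call these cubes
\emph{cells} and their bounding hyperplanes \emph{walls}. For such a grid
$\Gamma$, let
\[
\Phi_\Gamma(\lambda)=\min_\gamma P_{j,\gamma}(\lambda),
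\]
where $\gamma$ runs over the centers of the cells. The minimum is attained at a
cell containing $\lambda$. We say that $\lambda$ is \emph{clear} for $\Gamma$ if
it has distance at least $\delta_j/(8M)$ from every wall. In that case, the center
$\gamma'$ of any other cell satisfies
\begin{equation}\label{gap}
P_{j,\gamma'}(\lambda)\;\ge\;\Phi_\Gamma(\lambda)+C_j\delta_j^2/(4M)
\;\ge\;\Phi_\Gamma(\lambda)+M^3\delta_j/4 .
\end{equation}
A \emph{test} on a grid is a $\{0,1\}$-valued function of the centers that depends
on only one coordinate.

\begin{prop}\label{gadget}
For $0\le j\le J$ there are a constant $W_j$ and lengths $\ell_j=O(M^4(RM)^j)$ such
that the following holds for all large $\tau$. For every grid $\Gamma$ of level
$j$, every offset $a$ and every test $\varphi$, there is a trellis of width $W_j$
and length $\ell_j$, with exits $0$ and $1$, such that at every
$\lambda\in\Omega$:
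\begin{enumerate}
\item[(A)] Every path costs at least $\Phi_\Gamma(\lambda)-E\delta_j$.
\item[(B)] Suppose $\lambda$ is clear for $\Gamma$ and lies in the cell with
center $\gamma$. Then the cheapest path to exit $\varphi(\gamma)$ costs exactly
$X^a_{j,\gamma}(\lambda)$, and every path to the other exit costs at least
$\Phi_\Gamma(\lambda)+M^2\delta_j$.
\end{enumerate}
\end{prop}

We call such a trellis a \emph{gadget} of level $j$.

\begin{proof}
For $j=0$, at most $(m+2)^h$ cells meet $\Omega$. For each of them, with center
$\gamma$, take a chain with vector $X^a_{0,\gamma}$ from the source to exit
$\varphi(\gamma)$. Length $O(M^4)$ suffices. Properties (A) and (B) follow from
(\ref{error}) and (\ref{gap}).

Now let $\Gamma,a,\varphi$ be given at level $j+1$, and write $\delta=\delta_j$
and $\delta'=\delta_{j+1}$. Divide the centers of $\Gamma$ into $2^h$ classes
modulo $2\delta'\Z^h$. For each class we build a trellis, called a \emph{track}.
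The gadget consists of the $2^h$ tracks in parallel, with common source and
exits. In Steps 1--4 we fix one class. It is the set of centers of a tiling
$\Gamma^*$ by cells of side $2\delta'=\delta/M$. Let $\Psi(\lambda)$ be the
minimum of $P_{j+1,\gamma}(\lambda)$ over this class.

\medskip\noindent\emph{Step 1: Adding shifted grids.}
Let $o$ be a vertex of $\Gamma^*$. For $0\le s<M$, let $\Gamma_s$ be the grid of
level $j$ with a vertex at $o+2s\delta'(1,\ldots,1)$. The walls of these $M$
grids partition the set of walls of $\Gamma^*$. Hence the cell of $\Gamma^*$ with
center $\gamma$ lies in one cell of $\Gamma_s$, whose center we call $\gamma^s$.
For each $i$, the differences $\gamma^s_i-\gamma_i$ are, in some order,
\begin{equation}\label{progression}
-(M-1)\delta',\quad -(M-3)\delta',\quad \ldots,\quad (M-1)\delta' .
\end{equation}
These numbers have mean $0$ and mean square $(M^2-1)\delta'^2/3$. By the choice of
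$C_j$ and $\beta_j$,
\begin{equation}\label{raabe}
R\sum_{s}P_{j,\gamma^s}=P_{j+1,\gamma},\qquad\text{and hence}\qquad
R\sum_s\Phi_{\Gamma_s}=\Psi .
\end{equation}
This is Raabe's multiplication formula for the second Bernoulli polynomial.

\medskip\noindent\emph{Step 2: The rounding error is small and easy to compute.}
For a cell of $\Gamma^*$ that meets $\Omega$, the points $\gamma$ and $\gamma^s$
are all within $\delta$ of one point of $\Omega$. They therefore share the same
matrix $U_j$. Define
\[
y(\gamma)=U_j^{-1}\Bigl(X^a_{j+1,\gamma}-R\sum_sX^0_{j,\gamma^s}\Bigr)\in\Z^d .
\]
By (\ref{norms}), (\ref{error}) and (\ref{raabe}), for large $\tau$ we have
\begin{equation}\label{ybound}
\|y(\gamma)\|\le cM(d+r)+dRM\le2dRM .
\end{equation}
By (\ref{progression}), the sum over $s$ telescopes:
\[
\sum_sX^0_{j,\gamma^s}=M\bigl[C_j(|\lambda|^2-\beta_j)\bigr]_j
+\sum_{i=1}^h\Bigl(\bigl[G_{j,i}(\gamma_i+M\delta')\bigr]_j
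-\bigl[G_{j,i}(\gamma_i-M\delta')\bigr]_j\Bigr).
\]
Take as input the binary digits of the nonnegative integer vector
$2\gamma/\delta_J$. Since $m$ is a power of two, these include the words that
determine $U_j$ and $U_{j+1}$. So $y(\gamma)$ is obtained by at most two
applications of Lemma \ref{reduce}, followed by a bounded number of arithmetic
operations and floors on rationals of $O(\tau)$ bits. The circuit has fan-in
$O(s_0)$ and depth $O(\tau\log^2s_0/s_0+\log^2\tau)$, with constants independent of
$s_0$. By Lemma \ref{cm}, each binary digit of each number
$\max(\pm y_i(\gamma),0)$ has a branching program whose number of steps is at
most
\[
\exp O\bigl(\tau\log^3s_0/s_0+\log s_0\log^2\tau\bigr).
\]
We now fix $s_0$ so large that this is at most $\Lambda=M^{1/(2J)}$ for all large
$\tau$ and all $j$. The number of memory states is then a constant.

\medskip\noindent\emph{Step 3: The track.}
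The track is a sequence of $R$ \emph{sweeps}. A sweep consists of $M$ consecutive
slots, one for each of $\Gamma_0,\ldots,\Gamma_{M-1}$. In front of each slot there
is one node for every state of a finite memory. This node is the source of a
gadget of level $j$ for $\Gamma_s$, whose offset and test may depend on the slot
and the state. Each exit of this gadget leads, by an edge labeled $0$, to a memory
state in front of the next slot. The track starts in a fixed memory state. Offsets
and tests are zero unless stated otherwise. We use two kinds of operation.

\emph{Reading} a test $\psi$ on $\Gamma^*$ takes one sweep. Regard $\psi$ as a
step function of one variable, which jumps at certain walls. Let $\psi_s$ be a
test on $\Gamma_s$ that jumps at exactly those of these walls which belong to
$\Gamma_s$. After complementing $\psi_0$ if necessary,
\[
\psi(\gamma)\equiv\sum_s\psi_s(\gamma^s)\pmod 2 .
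\]
The sweep uses the tests $\psi_s$, and the memory records the parity of the exits
taken. Every input digit in Step 2 is a test on $\Gamma^*$, and so is the
restriction of $\varphi$.

\emph{Writing} a stored bit $b$ with weight $\pm2^l$ in coordinate $i$ takes
$\lceil2^l/(rM)\rceil$ sweeps. In these sweeps the memory is unchanged, and the
offsets add up to $\pm b2^l$ times the $i$th unit vector.

The track runs through all $i\le d$, both signs, and all $l\ge0$ with
$2^l\le2dRM$. For each choice, it runs the branching program for the digit of
weight $2^l$ in $\max(\pm y_i,0)$, using one reading sweep per step. It then writes
the result with weight $\pm2^l$ in coordinate $i$. At the end it reads $\varphi$,
and the value obtained selects the exit. The number of sweeps used is at most
\[
O(\Lambda\log M)+2d\cdot\frac{4dRM}{rM}\;=\;O(\Lambda\log M)+\frac R2\;\le\;R .
\]
We add idle sweeps to make it exactly $R$. The memory holds one state of a
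branching program and two further bits. So we may take $W_{j+1}=O(W_j)$ and
$\ell_{j+1}=RM(\ell_j+1)+O(1)$.

\medskip\noindent\emph{Step 4: Costs in one track.}
Let $\lambda\in\Omega$. We add (A) over the $RM$ slots and use (\ref{raabe}).
Since $J\ge2$, every path costs at least
\begin{equation}\label{crude}
\Psi(\lambda)-RME\delta\;=\;\Psi(\lambda)-O(M^{5/2})\,\delta' .
\end{equation}

Call the track \emph{reliable} at $\lambda$ if $\lambda$ has distance at least
$\delta'/4=\delta/(8M)$ from all walls of $\Gamma^*$. Suppose that this holds, and
let $\gamma$ be the center of the cell of $\Gamma^*$ containing $\lambda$. Then
$\lambda$ is clear for every $\Gamma_s$, so (B) applies to all gadgets in the
track. Call a path \emph{honest} if it leaves each gadget it enters by the exit
equal to the value of that gadget's test at $\gamma^s$.

All honest paths visit the same memory states, and they read all tests
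correctly. So they end at exit $\varphi(\gamma)$, and by (\ref{ybound}) their
offsets add up to $y(\gamma)$. Minimizing separately in each gadget shows that the
cheapest honest path costs
\begin{equation}\label{honest}
\Bigl(R\sum_sX^0_{j,\gamma^s}+U_jy(\gamma)\Bigr)(\lambda)
\;=\;X^a_{j+1,\gamma}(\lambda).
\end{equation}
By (\ref{error}), this is within $E\delta'$ of $\Psi(\lambda)$. Any other path
takes a wrong exit at least once. By (A) and (B), it costs at least
\begin{equation}\label{dishonest}
\Psi(\lambda)+M^2\delta-RME\delta\;\ge\;\Psi(\lambda)+M^2\delta' .
\end{equation}

\medskip\noindent\emph{Step 5: Comparing the tracks.}
Every track has $\Psi\ge\Phi_\Gamma$. Paths in reliable tracks therefore satisfy
(A), by (\ref{honest}) and (\ref{dishonest}). In an unreliable track, the nearest
center of $\Gamma^*$ differs from $\lambda$ by more than $3\delta'/4$ in some
coordinate. The nearest center of $\Gamma$ differs from $\lambda$ by at most
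$\delta'/2$ in that coordinate, and is no farther away in the others. Thus
\[
\Psi(\lambda)\;\ge\;\Phi_\Gamma(\lambda)+\tfrac5{16}C_{j+1}\delta'^2
\;\ge\;\Phi_\Gamma(\lambda)+\tfrac5{16}M^4\delta',
\]
and (A) follows from (\ref{crude}).

For (B), let $\lambda$ be clear for $\Gamma$, in the cell with center $\gamma$.
The track whose class contains $\gamma$ is reliable, and it has
$\Psi(\lambda)=\Phi_\Gamma(\lambda)$. Its paths are covered by (\ref{honest}) and
(\ref{dishonest}). Every other track has
$\Psi(\lambda)\ge\Phi_\Gamma(\lambda)+M^3\delta'/4$ by (\ref{gap}). By
(\ref{crude}), all of its paths cost at least $\Phi_\Gamma(\lambda)+M^2\delta'$.
Since $M^2>E$, this proves (B).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take the gadget of level $J$ for the untranslated grid, with $a=0$ and
$\varphi=0$. Let $\mathcal X$ be its set of path vectors, and let
\[
K=\{\,u\in\R^d\;:\;x\cdot u\ge0\ \text{ for all }x\in\mathcal X\,\}.
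\]
We show that each of the cubes that make up $\Omega$ gives a facet of $K$. Such a
cube is a cell of the grid. Let $\gamma$ be its center, and put
$X_\gamma=X^0_{J,\gamma}$ and
$Q=\{\lambda:\|\lambda-\gamma\|<3\delta_J/8\}$. By (B) and (\ref{error}),
\[
\min_{x\in\mathcal X}x(\lambda)=X_\gamma(\lambda)\qquad\text{for all }\lambda\in Q .
\]
The set $\mathcal X$ is finite, so one of its members agrees with $X_\gamma$ on a
set of positive measure. Hence $X_\gamma\in\mathcal X$. Let $Z$ be the convex cone
generated by $u(Q)$. It has dimension $d$, because no nonzero polynomial vanishes
on $Q$. For all $x\in\mathcal X$ and $u\in Z$ we have $(x-X_\gamma)\cdot u\ge0$.
Therefore
\[
K\cap Z=\{\,u\in Z\;:\;X_\gamma\cdot u\ge0\,\}.
\]

Recall that $\beta_J=\delta_J^2/100$ and $C_J\delta_J\ge M^4$. By (\ref{error}),
$X_\gamma$ is negative at $\gamma$ and positive wherever
$\delta_J/4\le\|\lambda-\gamma\|\le\delta_J/2$. So the hyperplane
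$X_\gamma\cdot u=0$ passes through the interior of $Z$. It follows that $K$ has
dimension $d$ and has a facet with inner normal $X_\gamma$.

These facets are distinct. On each line through $\gamma$, the polynomial
$X_\gamma$ has degree at most two, is negative at $\gamma$, and is positive at both
points where the line leaves the cube. Hence $X_\gamma$ is negative only inside its
own cube, and no two of the $X_\gamma$ are positive multiples of each other.

Add to the gadget a parallel chain with vector $0$. The origin is a vertex of
$\mathrm{conv}(\mathcal X\cup\{0\})$, because its normal cone $K$ has dimension
$d$. The width does not depend on $\tau$. So Lemma \ref{trellis} gives a single
HMM and, for each large $\tau$, an observation of length
$O(M^4(RM)^J)=O(M^{J+5})$. Its Newton polytope has a normal cone with at least
\[
(m/2)^{hJ\tau}=(2M)^{hJ(1-1/\log_2m)}
\]
facets. Consecutive values of $M$ have ratio $m$. For every large $n$ we can thus
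make the length at most $n$, with $M$ at least a constant times $n^{1/(J+5)}$. It
remains to choose $m$ and $J$ at the outset so that
\[
h\Bigl(1-\frac1{\log_2m}\Bigr)\frac{J}{J+5}\;>\;d-2-\varepsilon . \qedhere
\]
\end{proof}

\section{Consequences for Parametric Inference}

We first check that the facets do not come from meaningless parameter values.

\begin{prop}
After adding one hidden state and one output letter, and rescaling the old
entries by a common monomial, the model in Theorem \ref{main} can be made
stochastic for all $\theta$ in a box $(0,\eta)^d$. The normal fans of binary
observations are unchanged, and each facet constructed above contains a point
$-\log\theta$ with $\theta$ in this box.
\end{prop}

\begin{proof}
Multiply every entry of $S$ and $T$ by $\theta_1$. This translates the Newton
polytopes, and for small $\eta$ it makes all row sums less than one. Assign the
missing transition probability to a new absorbing state, and the missing output
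probability to a new letter. The new state emits only the new letter. Start from
the uniform distribution. The new entries need not be monomials, but they occur in
no nonzero term of $f_\sigma$ when $\sigma$ is binary.

Each of our facets meets the interior of a cone $Z$, and this interior lies in
the positive orthant. By scaling, the facet contains points all of whose
coordinates exceed $-\log\eta$.
\end{proof}

The table compares three growth exponents. The outer columns are upper bounds
from Andrews' theorem. The middle column is the supremum over all HMMs with $d$
parameters, by Theorem \ref{main} and Proposition \ref{upper}.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
parameters & vertices in dimension $d-1$ & facets of one cone & all vertices\\ \hline
$3$ & $2/3$ & $1$ & $3/2$\\
$4$ & $3/2$ & $2$ & $12/5$\\
$5$ & $12/5$ & $3$ & $10/3$\\
$d$ & $d-3+2/d$ & $d-2$ & $d-2+2/(d+1)$\\ \hline
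\end{tabular}
\end{center}
The vertex figure of a $d$-dimensional Newton polytope does have dimension
$d-1$. However, its vertices are rational points with different denominators.
Taking $\varepsilon<1-2/d$ in Theorem \ref{main} shows that it can have
polynomially more vertices than any lattice polytope of dimension $d-1$ and
diameter $O(n)$. In our model, restricting attention to one cone reduces the
worst-case size of the output by a factor of only $O(n^{2/(d+1)+\varepsilon})$.
Since this concerns the output, it applies to every algorithm that lists the
facets of the cone or the neighbors of the explanation.

\section{Summary}

For HMMs whose weights are zero or monomials in $d\ge3$ parameters, the number of
facets of a single normal cone has worst-case growth exponent $d-2$. The lower
bound is approached by models with a fixed number of states and binary output.
These models are designed for the purpose. They have many states, forbidden
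transitions and tied parameters, and we make no claim that the CpG island model
or the standard alignment models behave in the same way. Two questions remain:
\begin{itemize}
\item Does one fixed HMM attain $n^{d-2-o(1)}$ facets, or must the number of
states grow as $\varepsilon$ tends to zero?
\item What is the largest number of facets of a robustness cone in the alignment
models of \cite{De}?
\end{itemize}

\end{document}
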